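# Learning via Dual Losses: A Short Convergence Proof for the Soft-Max and a Counterexample for the Max

Claude

*Autonomous unpublished manuscript*

## Abstract

The DLPW algorithm of Meshi, Sontag, Jaakkola and Globerson trains a structured predictor by alternating a few passes of dual message passing on one sample with one subgradient step on the weights. Its convergence theorem has two cases: a soft-max with any finite parameter, and the ordinary max with binary labels. We give a short, self-contained proof of the soft-max case. It holds for any positive number of passes, and for cyclic or uniformly random sampling with the usual decreasing step sizes. The weights converge to the optimum over the ball onto which the algorithm projects, which is the global optimum if the ball is large enough or the projection is omitted. We then show that the binary case is false, already for one sample and one edge. Finally, with step size $1/t$ and soft-max parameter $\sqrt t$, the same lemmas give convergence to the unsmoothed optimum for all finite label sets.

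## 1. Introduction

A structured predictor labels many interacting variables at once by maximizing a score. On general graphs this maximization is intractable, and it is often replaced by a linear programming (LP) relaxation. Training is then expensive, since a subgradient of the loss requires the solution of an LP.

Meshi et al. (2010) proposed to replace each LP by its dual and to keep the dual variables, or messages, from one visit of a sample to the next. Their algorithm, DLPW, improves the messages only slightly before it moves the weights. Their main theoretical result (Section 3.3 and Appendix A of that paper) states that it still reaches the optimum, provided that either the dual is smoothed by a soft-max or the labels are binary. The argument passes to a limit point, shows that the weights and the messages are separately optimal there, and infers joint optimality.

In this paper we prove the soft-max case from a single inequality. It says that if a visit decreases the dual loss only a little, then the gradient used by the algorithm is almost a subgradient of the fully minimized loss. Evaluated at the current weights, the inequality shows that the messages keep up with the weights. Evaluated at the optimal weights, it shows that the weights converge. The proof uses no convergence theorem for coordinate descent or for subgradient methods.

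We do not prove the binary case, because it is false. We give an instance on which the weights stay at a suboptimal point forever, although all subgradients are unique and the messages converge to their optimum. The conclusion sought in that case, convergence to the unsmoothed optimum, can be recovered by letting the soft-max parameter grow.

## 2. Problem Formulation

There are $n$ training samples and a graph with edge set $E$, in which each node $i$ carries a label $y_i$ from a finite set. Sample $m$ has score tables $\theta_i(y_i)$ and $\theta_{ij}(y_i,y_j)$ that are affine in the weight vector $w$. Each entry is the product of $w$ with a feature vector, minus the same product at the true labels. The node tables also include the normalized Hamming loss.

For a table $b$ and $0<K<\infty$, define the soft-max
$$\operatorname{smax} b=\frac1K\log\sum_y e^{Kb(y)},$$
and let $K=\infty$ denote the ordinary max. The soft-max is convex in $b$, is nonincreasing in $K$, and exceeds $\max b$ by at most $K^{-1}$ times the logarithm of the table size. Its gradient is the Gibbs distribution proportional to $e^{Kb}$, and its Hessian is $K$ times the covariance matrix of that distribution.

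Every edge carries two messages, $\delta_{ij}(y_j)$ and $\delta_{ji}(y_i)$, which modify the tables:
$$b_i(y_i)=\theta_i(y_i)+\sum_{k\in N(i)}\delta_{ki}(y_i),\qquad b_{ij}(y_i,y_j)=\theta_{ij}(y_i,y_j)-\delta_{ij}(y_j)-\delta_{ji}(y_i).$$
The dual loss of sample $m$ and its minimum over the messages are
$$g_m(w,\delta)=\sum_i\operatorname{smax} b_i+\sum_{ij\in E}\operatorname{smax} b_{ij},\qquad \ell_m(w)=\min_\delta g_m(w,\delta).\tag{1}$$
Both are convex. Both are also nonnegative, since the entries of the tables $b$ at the true labels sum to zero. For $K=\infty$, $\ell_m$ is the LP-relaxed hinge loss. We call $g_m(w,\delta)-\ell_m(w)$ the *gap*.

Given $C>0$, the learning problem is to minimize either of
$$h(w,\delta^{(1)},\dots,\delta^{(n)})=\frac12\|w\|^2+\frac Cn\sum_m g_m(w,\delta^{(m)}),\qquad F(w)=\frac12\|w\|^2+\frac Cn\sum_m\ell_m(w).\tag{2}$$

Adding a constant to a message raises one table and lowers another by that constant, so it changes neither $g_m$ nor its gradient. We call messages *centered* if each of them sums to zero.

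## 3. Optimization with Soft-Max Dual Losses

We now describe the two kinds of update and state the convergence theorem.

### 3.1. Coordinate descent on the messages

DLPW updates all the messages into a node $j$, of degree $d_j$, at once:
$$\delta_{ij}(y_j)\leftarrow\gamma_{ij}(y_j)-\frac{\theta_j(y_j)+\sum_{k\in N(j)}\gamma_{kj}(y_j)}{1+d_j},\qquad \gamma_{ij}(y_j)=\operatorname*{smax}_{y_i}\big[\theta_{ij}(y_i,y_j)-\delta_{ji}(y_i)\big].\tag{3}$$
After this update,
$$b_j(y_j)=\operatorname*{smax}_{y_i}b_{ij}(y_i,y_j)\qquad\text{for all } i\in N(j).\tag{4}$$
For finite $K$, Eq. 4 says that the Gibbs distributions of $b_j$ and $b_{ij}$ agree on $y_j$. The derivatives of $g_m$ in the updated coordinates therefore vanish, and Eq. 3 minimizes $g_m$ exactly over this block.

Nothing else about Eq. 3 will be used. By a *pass* we mean any sequence of at most $N$ exact block minimizations whose blocks together contain every coordinate of $\delta$, where $N$ is fixed. Applying Eq. 3 once at every node is an example.

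### 3.2. Gradient steps on the weights

Let $W$ be the closed ball of radius $\rho\in(0,\infty]$ about the origin, let $\Pi$ be the projection onto $W$, and let $w^*$ be the unique minimizer of $F$ over $W$. Meshi et al. take $\rho=\sqrt C$ in their algorithm and omit the projection in their proof. We cover both choices.

Let $H$ be the sum of the logarithms of the table sizes. The point $w^*$ is the unconstrained minimizer $w^\circ$ of $F$ whenever
$$\rho^2\ge C(1+H/K).\tag{5}$$
Indeed, strong convexity gives $F(0)\ge F(w^\circ)+\frac12\|w^\circ\|^2\ge\|w^\circ\|^2$, and $\ell_m(0)\le g_m(0,0)\le 1+H/K$.[^1]

[^1]: For finite $K$, the radius $\sqrt C$ may exclude $w^\circ$, and then no iterates in $W$ can converge to it. Take one binary variable with $\theta(0)=0$, $\theta(1)=1-w$, $C=9$ and $K=1/4$. Then $F'(\sqrt C)=3-9/(1+e^{1/2})<0$.

Iteration $t$ visits a sample $m_t$ and uses a step size $\alpha_t>0$. We assume that
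$$\alpha_t\to0,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t\Big(\mathbf 1[m_t=m]-\frac1n\Big)\ \text{ converges for every } m.\tag{6}$$
The last condition covers the usual sampling orders:

- If the samples are visited cyclically, or reshuffled in each epoch, and $\alpha_t$ decreases to zero, it holds by Dirichlet's test.
- If they are drawn independently and uniformly, and the steps are deterministic with $\sum_t\alpha_t^2<\infty$, it holds almost surely. This is because a series of independent mean-zero variables with summable variances converges almost surely.

In particular, Eq. 6 holds in both settings for the step size $\alpha_t=1/t$ of Meshi et al.

### 3.3. The algorithm and its convergence

> **Algorithm 1** (DLPW; Meshi et al., 2010)
>
> Start from any $w_1\in W$ and any messages. For $t=1,2,\dots$, with $m=m_t$:
>
> 1. Apply $R\ge1$ passes to $\delta^{(m)}$, with the weights held at $w_t$.
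> 2. Let $p_t=\nabla_w g_m(w_t,\delta^{(m)})$, using the new messages. If $K=\infty$, take a subgradient.
> 3. Set $w_{t+1}=\Pi\big(w_t-\alpha_t(w_t+Cp_t)\big)$.

The step includes the gradient of the regularizer, as in Appendix A of Meshi et al. We write $\delta_t$ for all the messages at the start of iteration $t$.

**Theorem 1.** *Let $K$ be finite and let Eq. 6 hold. Then $w_t\to w^*$ and $h(w_t,\delta_t)\to F(w^*)$. After centering, the messages of sample $m$ converge to the unique centered minimizer of $g_m(w^*,\cdot)$. In particular, if $\rho=\infty$ or Eq. 5 holds, then DLPW converges to the global minimum of $h$.*

The proof is in Appendix A.

## 4. Previous Approaches

The only earlier convergence argument for Algorithm 1 that we know of is the original one. It assumes cyclic sampling and starts from an inequality of Nedić and Bertsekas (2001). It asserts that the iterates have a limit, adapts an argument of Correa and Lemaréchal (1993) to the weights, and adapts the limit-point analysis of coordinate descent (Bertsekas, 1995) to the messages. It then joins the two by strict convexity, which holds in the messages only up to additive constants. Our proof replaces these steps by Lemma 1 and two scalar recursions, and obtains the existence of the limit as a conclusion.

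The closest later result is due to Hazan et al. (2012), who prove convergence for a batch version of the soft-max algorithm by reduction to a general theorem on dual descent. Their weight step uses all the samples and must decrease the objective. The single-sample steps of DLPW can increase it, so that result does not apply here.

The ingredients of our proof are known. Meshi et al. (2012) bound the gradient of the soft-max dual by the progress of coordinate minimization, for fixed scores. The estimate for one pass in Lemma 1 follows Hong et al. (2017) and rests on a standard inequality for smooth convex functions (Nesterov, 2004). Letting a fast variable track a slow one is the two-time-scale idea of Borkar (1997). Lemma 2 is an approximate subgradient argument (cf. Kiwiel, 2004), in which we treat the sampling order by the perturbed Lyapunov function method (Kushner and Yin, 2003). Diminishing smoothing was used for inference by Savchynskyy et al. (2012), among others. We prove each estimate in the form that we need.

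## 5. The Binary Case

Meshi et al. also claim convergence for $K=\infty$ and binary labels, on the grounds that message passing then has no suboptimal fixed points. We show that this claim fails, and then give a replacement.

**Proposition 2.** *Let $K=\infty$ and $\rho\ge\sqrt C$. There is an instance with one sample, two binary variables and one edge, and a start with $\|w_1\|\le\sqrt C$ and zero messages, with the following property. For every $R\ge1$ and all step sizes, DLPW with the updates of Eq. 3 has $w_t=w_1\ne w^*$ for all $t$, and every subgradient it computes is unique.*

*Proof.* Let the true labeling be $(0,0)$, let $C=1/8$, and write $w=(a_1,a_2,a_3)$. Choose the features so that the tables, including the Hamming loss, are
$$\theta_i(y_i)=\big(\tfrac12-a_i\big)y_i,\qquad\theta_{12}(0,0)=0,\quad\theta_{12}(1,0)=\theta_{12}(0,1)=-a_3,\quad\theta_{12}(1,1)=-8a_3.$$
Start at $\bar w=(\frac18,\frac18,\frac18)$, whose norm is less than $\sqrt C$.

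With the weights at $\bar w$, put $v_i=b_i(1)-b_i(0)$. Initially $v_1=v_2=\frac38$. Up to an additive constant, the edge table is
$$b_{12}(0,0)=0,\quad b_{12}(1,0)=\tfrac14-v_1,\quad b_{12}(0,1)=\tfrac14-v_2,\quad b_{12}(1,1)=-\tfrac14-v_1-v_2.$$
If $v_2>0$, then by Eq. 4 the update at node 1 solves $v_1=\frac14-v_1-\max\{0,\frac14-v_2\}$. It therefore sets
$$v_1=\tfrac12\min\{v_2,\tfrac14\},$$
and the update at node 2 is symmetric. By symmetry we may assume that a pass ends at node 2. After every pass we then have $0<v_2<v_1\le\frac18$.

The three tables thus have the unique maximizers $y_1=1$, $y_2=1$ and $(y_1,y_2)=(0,1)$. Hence $p_t=(-1,-1,-1)$ and $\bar w+Cp_t=0$. By induction, the weights never move.

On a single edge the LP is exact, so $\ell_1$ is the largest of the four total scores. This gives
$$F(\bar w)=\tfrac{3}{128}+\tfrac18\cdot\tfrac14=\tfrac{14}{256},\qquad F\big(\tfrac1{16},\tfrac1{16},\tfrac18\big)=\tfrac3{256}+\tfrac18\cdot\tfrac5{16}=\tfrac{13}{256}.$$
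The second point lies in $W$, so $\bar w\neq w^*$. ∎

In this example the gap after a pass equals $v_1$, which tends to zero. In the limit the messages are optimal for the weights and the weights are optimal for the messages, yet the pair is not optimal. The inference from separate to joint optimality needs differentiability, and this is where the original argument breaks. No tie-breaking rule can help, since the maximizers that determine $p_t$ are unique.

The conclusion of the binary claim does hold if the max is approached gradually. The labels then need not be binary.

**Theorem 3.** *Run Algorithm 1 with $\alpha_t=1/t$, $\rho\ge\sqrt C$ and a sampling order satisfying Eq. 6, using the soft-max parameter $K_t=\sqrt t$ in iteration $t$. Let $F$ and $h$ be the unsmoothed objectives ($K=\infty$). Then, for any finite label sets, $w_t$ converges to the global minimizer of $F$, and $h(w_t,\delta_t)\to\min F$.*

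The proof, in Appendix B, reuses the two lemmas of Appendix A.

## 6. Discussion

DLPW needs two things from its messages: that they make the gap small, and that a small gap makes the computed gradient reliable. The soft-max provides both. With the max, Proposition 2 shows that the first can hold while the second fails. The proposition concerns the worst case, and does not contradict the good empirical behavior reported by Meshi et al.

Our results are asymptotic. It would be useful to know the best rate attainable with one pass per visit, and which growth of $K_t$ attains it.

## A. Convergence Proof

The gradient $\nabla_wg_m$ is a sum of averages of fixed feature vectors, so its norm is at most some $G$ that does not depend on $w$, $\delta$ or $K$. Hence $g_m(\cdot,\delta)$ and $\ell_m$ are $G$-Lipschitz. Once $\alpha_t\le1$, we have $\|w_{t+1}\|\le\max\{\|w_t\|,CG\}$. So $w^*$ and all the $w_t$ lie in a bounded set $B$, and $\|w_{t+1}-w_t\|=O(\alpha_t)$. Constants below may depend on the instance, on the run and on a positive lower bound for $K$, but not otherwise on $K$.

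**Lemma 1.** *Let $K$ be finite, and drop the index $m$. Suppose that one or more passes at $w\in B$ decrease $g$ by $\Delta$ and end at messages $\delta$ with gap $\Gamma$. Then, for a constant $A$ and all $u\in B$,*
$$g(w,\delta)+\nabla_wg(w,\delta)\cdot(u-w)\le\ell(u)+A(1+\Gamma)\sqrt{K\Delta}.\tag{7}$$

*Proof.* We bound the gradient in the messages, then the messages themselves, and apply convexity.

Let $\sigma_0,\dots,\sigma_r=\delta$, with $r\le N$, be the messages along the last pass, and let $q_k=\nabla_\delta g(w,\sigma_k)$. This gradient is $L$-Lipschitz in the messages, with $L=O(K)$. The convex function $\sigma\mapsto g(w,\sigma)-q_k\cdot\sigma$ is minimized at $\sigma_k$, and a gradient step of size $1/L$ from $\sigma_{k-1}$ lowers it by at least $\|q_k-q_{k-1}\|^2/(2L)$. Since $q_k$ vanishes on the $k$th block, $q_k\cdot(\sigma_k-\sigma_{k-1})=0$. Therefore
$$\|q_k-q_{k-1}\|^2\le2L\,\big[g(w,\sigma_{k-1})-g(w,\sigma_k)\big].$$
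Every coordinate vanishes in some $q_k$, so Cauchy–Schwarz, applied to each coordinate, gives
$$\|\nabla_\delta g(w,\delta)\|^2\le N\sum_k\|q_k-q_{k-1}\|^2\le2NL\Delta.\tag{8}$$

Now let $\sigma$ be any centered messages. Each node term of $g$ is at least the mean of its table, to which $\sigma$ contributes nothing. Each edge term is at least $\min\theta_{ij}+\max(-\sigma_{ij})+\max(-\sigma_{ji})$. A vector $v$ with $s$ entries that sum to zero satisfies $\max(-v)\ge\|v\|_\infty/s$. Thus, for some $c>0$,
$$g(u,\sigma)\ge c\|\sigma\|-O(1)\qquad(u\in B).\tag{9}$$
It follows that $g(u,\cdot)$ has a centered minimizer $\delta_u$, and that $\|\delta_u\|=O(1)$ because $\ell(u)\le g(u,0)=O(1)$. We may center $\delta$ without affecting Eq. 7 or Eq. 8, and then Eq. 9 gives $\|\delta\|=O(1+\Gamma)$. By joint convexity,
$$\ell(u)=g(u,\delta_u)\ge g(w,\delta)+\nabla_wg(w,\delta)\cdot(u-w)-\|\nabla_\delta g(w,\delta)\|\,\|\delta_u-\delta\|.$$
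Together with Eq. 8, this proves Eq. 7. ∎

The second lemma concerns the weights alone. It holds for any $K\in(0,\infty]$ in the definitions of $\ell_m$ and $w^*$.

**Lemma 2.** *Let Eq. 6 hold, and let $w_t$ follow step 3 of Algorithm 1 with any vectors $p_t$ of norm at most $G$. Suppose that*
$$p_t\cdot(w_t-w^*)\ge\ell_{m_t}(w_t)-\ell_{m_t}(w^*)-\varepsilon_t,\tag{10}$$
*where $\varepsilon_t\ge0$ and either $\varepsilon_t\to0$ or $\sum_t\alpha_t\varepsilon_t<\infty$. Then $w_t\to w^*$.*

*Proof.* Put $e_t=w_t-w^*$ and
$$\phi_m(w)=\tfrac12\|w\|^2-\tfrac12\|w^*\|^2+C\big(\ell_m(w)-\ell_m(w^*)\big).$$
These functions are bounded and Lipschitz on $B$, and $\sum_m\phi_m\ge0$ on $W$ by the choice of $w^*$. Eq. 10 gives $(w_t+Cp_t)\cdot e_t\ge\frac12\|e_t\|^2+\phi_{m_t}(w_t)-C\varepsilon_t$. Since $\Pi$ is nonexpansive,
$$\|e_{t+1}\|^2\le(1-\alpha_t)\|e_t\|^2-2\alpha_t\phi_{m_t}(w_t)+2C\alpha_t\varepsilon_t+O(\alpha_t^2).$$

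To absorb the term that depends on the sample, define
$$\xi_t^m=\sum_{s\ge t}\alpha_s\Big(\mathbf 1[m_s=m]-\frac1n\Big),\qquad z_t=\sum_m\xi_t^m\phi_m(w_t).$$
Both tend to zero by Eq. 6. Because $\xi^m_{t+1}\to0$ and $\phi_m(w_{t+1})-\phi_m(w_t)=O(\alpha_t)$,
$$z_t-z_{t+1}=\alpha_t\phi_{m_t}(w_t)-\frac{\alpha_t}n\sum_m\phi_m(w_t)+o(\alpha_t)\le\alpha_t\phi_{m_t}(w_t)+o(\alpha_t).$$
Using also $\alpha_tz_t=o(\alpha_t)$, we find that $V_t=\|e_t\|^2-2z_t$ satisfies
$$V_{t+1}\le(1-\alpha_t)V_t+2C\alpha_t\varepsilon_t+o(\alpha_t).$$

Fix $\eta>0$. For large $t$ we get $V_{t+1}-\eta\le(1-\alpha_t)(V_t-\eta)+\beta_t$, with $\beta_t\ge0$ summable. (Take $\beta_t=0$ in the first case and $\beta_t=2C\alpha_t\varepsilon_t$ in the second.) Iterating from a large $t_0$ and using $\sum_t\alpha_t=\infty$ yields $\limsup V_t\le\eta+\sum_{t\ge t_0}\beta_t$. Hence $\limsup V_t\le0$, and $e_t\to0$. ∎

**Proof of Theorem 1.** *The gaps vanish.* Fix a sample $m$. By Eq. 6 it is visited infinitely often. Over a stretch of iterations with no visit to $m$, the series in Eq. 6 changes by $-\frac1n\sum\alpha_t$. By the Cauchy criterion, the total step size from one visit to the next tends to zero, and so does the change in the gap caused by the moving weights.

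Let $\Delta_k$ and $\Gamma_k$ be the decrease and the remaining gap at the $k$th visit. The last observation, and Eq. 7 with $u=w$, give
$$\Gamma_k+\Delta_k=\Gamma_{k-1}+o(1),\qquad\frac{\Gamma_k}{1+\Gamma_k}\le A\sqrt{K\Delta_k}.$$
So for each $\eta>0$ there is a $c_\eta>0$ such that, for large $k$, $\Gamma_k\ge\eta$ implies $\Gamma_k\le\Gamma_{k-1}-c_\eta$. A nonnegative sequence with this property falls below $\eta$ and cannot return. Hence $\Gamma_k\to0$ and $\Delta_k\to0$, and the gap also tends to zero between visits.

*The weights converge.* Apply Eq. 7 with $u=w^*$ and use $g_m\ge\ell_m$. This gives Eq. 10 with $\varepsilon_t=A(1+\Gamma)\sqrt{K\Delta}\to0$. By Lemma 2, $w_t\to w^*$. Since all the gaps vanish, $h(w_t,\delta_t)\to F(w^*)$.

*The messages converge.* By Eq. 9 the centered messages of sample $m$ are bounded, and each of their limit points minimizes $g_m(w^*,\cdot)$. On the segment between two centered minimizers, every soft-max term in Eq. 1 must be affine. The soft-max is affine only in the direction of constant tables, so the two sets of edge tables differ by constants. The messages then differ by constants as well, and being centered, they coincide. ∎

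## B. Proof for a Growing Soft-Max Parameter

We prove Theorem 3, showing the value of $K$ as a superscript. Let $w^*$ minimize $F^\infty$. It lies in $W$ by Eq. 5.

Let $\Delta_t$ be the decrease achieved by the passes in iteration $t$, and let $P_t=\sum_mg_m^{K_t}(w_t,\delta_t^{(m)})\ge0$. Increasing $K$ cannot increase $g_m$, so $P_{t+1}\le P_t-\Delta_t+O(1/t)$. Therefore
$$P_T+\sum_{t<T}\Delta_t=O(\log T).$$
The gap in iteration $t$ is at most $P_t$, and $\ell_m^{K}\le\ell_m^\infty+H/K$. Lemma 1 thus gives, for $m=m_t$ and $u\in B$,
$$g_m^{K_t}(w_t,\delta_{t+1}^{(m)})+p_t\cdot(u-w_t)\le\ell_m^\infty(u)+\varepsilon_t,\qquad\varepsilon_t=Ht^{-1/2}+A(1+P_t)\,t^{1/4}\sqrt{\Delta_t}.\tag{11}$$
By Cauchy–Schwarz,
$$\sum_{T\le t<2T}\frac{\varepsilon_t}t=O\big(T^{-1/4}\log^{3/2}T\big).$$
Summing over powers of two shows that $\sum_t\varepsilon_t/t<\infty$. Since $g_m^{K_t}\ge\ell_m^\infty$, Eq. 11 with $u=w^*$ gives Eq. 10 for the losses $\ell_m^\infty$. By Lemma 2, $w_t\to w^*$.

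It remains to treat the objective. Fix $m$ and let $D_t=g_m^{K_t}(w_t,\delta_t^{(m)})-\ell_m^\infty(w_t)$, which is an upper bound on the unsmoothed gap. We always have $D_{t+1}\le D_t+O(1/t)$. At a visit to $m$, Eq. 11 with $u=w_t$ gives $D_{t+1}\le\varepsilon_t+O(1/t)$.

Fix $\lambda\in(0,1)$. By Eq. 6, the sum of $1/t$ over the visits to $m$ in $[\lambda T,T)$ tends to $\frac1n\log\frac1\lambda>0$, while the sum of $\varepsilon_t/t$ over this interval tends to zero. So the interval contains a visit with $\varepsilon_t=o(1)$, and $\limsup_T D_T=O(\log\frac1\lambda)$. Letting $\lambda\to1$ gives $D_T\to0$. Hence $h^\infty(w_t,\delta_t)\to F^\infty(w^*)$. ∎
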